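# Single-detector adaptive tomography: asymptotic Gill–Massar accuracy per count at no cost in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive tomographic method of Pereira *et al.* has a mean infidelity within a factor $\alpha_d$ of the Gill–Massar bound, where $\alpha_d\to2$ as the dimension $d$ grows. It was tested on an apparatus that monitors one projector at a time, with the ensemble size $N$ defined as the number of counts. We determine how far the factor can be lowered on such an apparatus, modelled by ideal Poisson counting. With the same acquisition time and asymptotically no more counts, it can be lowered to 1, for every $d$ and every fixed state as $N\to\infty$. For $d\ge3$, complete measurements are known to be unable to do this at generic mixed states. Our factor is optimal: asymptotically, no adaptive protocol gets below 1 throughout a neighbourhood of the maximally mixed state, or below $1-1/d$ throughout a neighbourhood of any full-rank state. With $k$ detectors, and $k/d\to x$ as $d\to\infty$, the optimal worst-case asymptotic factor tends to 1 if and only if $x\le1/2$.

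---

*Introduction.—* Photonic qudits can be prepared in dimensions that exceed the number of detectors available to measure them. Their tomography is therefore often sequential. A programmable mask selects one vector, a single detector counts the transmitted photons, and the mask is then changed. The ensemble size is the number of counts, and the practical cost is the time needed to collect them. This is the arrangement in which Pereira *et al.* [1] demonstrated their high-accuracy quantum tomography (HAQT) for $d=10$.

The benchmark for measurements on individual copies is the Gill–Massar bound [2]. It can be attained for qubits [3], for pure states [4,5] and at the maximally mixed state. For $d\ge3$, no complete measurement attains it at any other full-rank state [4,6,7]. HAQT comes within a factor $\alpha_d<2$ of it by measuring two-level superpositions of estimated eigenvectors.

A sequential apparatus has an additional freedom, because its projectors need not resolve the identity. The work closest to ours is that of Bogdanov *et al.* [8], who used this freedom to beat the Gill–Massar value at a fixed number of counts, while letting the total exposure grow. Numerical optimization of measurement times was studied in Refs. [9,10], and average-case design under Poisson noise in Ref. [11]. For measurements with few outcomes, the sample complexity in trace distance is known up to constant factors [12].

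Here we fix the acquisition time and ask for the best possible factor. In the ideal Poisson model and the limit $N\to\infty$, the worst-case answer for one detector is exactly 1, in every dimension. The protocol asymptotically registers no more counts than HAQT, so the improvement holds whether one charges for time or for detected photons. Its vectors are flat superpositions over random nested sets of eigenvectors. We also show that, in high dimension, the factor remains $1+o(1)$ until half of the $d$ outputs carry detectors, and no further.

*Tomography with few detectors.—* We measure accuracy by the infidelity $I(\rho,\tilde\rho)=1-(\mathrm{Tr}|\sqrt\rho\sqrt{\tilde\rho}|)^2$, and write $\bar I(\rho)$ for its mean over the data. The Gill–Massar value is

$$\bar I_{\rm GM}=\frac{(d^2-1)(d+1)}{4N}.\tag{1}$$

A *setting* of an apparatus with $k\le d$ detectors is a list of operators $E_1,\dots,E_k\ge0$ with $\sum_iE_i\le\mathbf 1$. Holding it for a time $t$ produces independent Poisson counts with means $\kappa t\,\mathrm{Tr}\rho E_i$. The brightness $\kappa$ is the same for all settings, and there are no dark counts. The case $k=1$, $E_1=|v\rangle\langle v|$ is the idealized apparatus of Ref. [1].

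For a total time $T$ we define

$$N=k\kappa T/d.\tag{2}$$

If orthonormal bases are scanned $k$ vectors at a time, with equal time for the vectors of each basis, then $N$ is the mean number of counts for every $\rho$. Comparing a protocol with HAQT at equal $N$ thus means comparing them at equal time on the same apparatus.

A *design* is a probability distribution over settings, whose probabilities are read as fractions of the time. Let $\rho=\sum_{j=1}^d\lambda_j|j\rangle\langle j|$ have rank $r$. We write the classical Fisher information matrix divided by $N$, and the quantum Fisher information matrix, as quadratic forms in a Hermitian perturbation $X$:

$$\mathcal I(X)=\frac dk\,\mathbb E\sum_{i=1}^k\frac{(\mathrm{Tr}E_iX)^2}{\mathrm{Tr}E_i\rho},\qquad \mathcal J(X)=\sum_{j,l}\frac{2|X_{jl}|^2}{\lambda_j+\lambda_l}.\tag{3}$$

Here $X$ ranges over the space $V_\rho$ of Hermitian matrices with $X_{jl}=0$ whenever $\lambda_j=\lambda_l=0$. Terms with zero denominator are omitted throughout.

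The traceless elements of $V_\rho$ form the tangent space to the states of rank $r$, which has dimension $n_r=2dr-r^2-1$. The remaining direction $X=\rho$ describes a change of brightness. The inner product associated with $\mathcal J$ satisfies $\mathcal J(\rho,X)=\mathrm{Tr}X$, so $\rho$ is a unit vector orthogonal to the tangent space. Working on all of $V_\rho$ will allow us to treat $\kappa$ as unknown.

In this notation, the main inequality of Ref. [1] states that HAQT achieves, at full-rank states,

$$\mathcal I\ge\frac1{\alpha_d}\,\frac{\mathcal J}{d+1},\qquad \alpha_d=\frac{2d-1+(d\bmod2)}{d+1}.\tag{4}$$

Our first aim is to replace $\alpha_d$ by 1.

*Nested superpositions.—* For a nonempty set $S$ of levels, put $\lambda(S)=\sum_{j\in S}\lambda_j$ and

$$|v_S\rangle=\frac1{\sqrt{|S|}}\sum_{j\in S}z_j|j\rangle,\tag{5}$$

where the $z_j$ are independent, uniformly distributed cube roots of unity. The overlap $\langle v_S|\rho|v_S\rangle=\lambda(S)/|S|$ does not depend on the phases. The average of $\bar z_jz_l\bar z_{j'}z_{l'}$ is 1 if $\{j,j'\}=\{l,l'\}$ as multisets, and 0 otherwise. Hence

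$$\mathcal I_S(X):=|S|\,\mathbb E_z\frac{\langle v_S|X|v_S\rangle^2}{\langle v_S|\rho|v_S\rangle}=\frac1{\lambda(S)}\Bigg[\sum_{j\ne l\in S}|X_{jl}|^2+\Big(\sum_{j\in S}X_{jj}\Big)^2\Bigg].\tag{6}$$

We set $\mathcal I_S=0$ if $\lambda(S)=0$.

Let $G$ be a set of $m$ levels. We generate a random chain $G=S_m\supset S_{m-1}\supset\dots\supset S_0=\emptyset$ by deleting one level at a time. Level $j\in S_s$ is deleted with probability $\lambda_j/\lambda(S_s)$. Once $\lambda(S_s)=0$, levels are deleted uniformly. This is the size-biased ordering of Luce and Plackett [13].

Take $A\subseteq G$ with $\lambda(A)>0$. Given that $A\subseteq S_s$, the next deletion falls in $A$ with probability $\lambda(A)/\lambda(S_s)$. The first deletion from $A$ happens exactly once. Therefore

$$\mathbb E\sum_{s:\,A\subseteq S_s}\frac1{\lambda(S_s)}=\frac1{\lambda(A)}.\tag{7}$$

We apply this to Eq. (6), with $A=\{j,l\}$ and with $A=\{j\}$. Splitting each resulting term $X_{jj}^2/\lambda_j$ into two halves gives

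$$\mathbb E\sum_{s=1}^m\mathcal I_{S_s}(X)=\sum_{j,l\in G}\frac{|X_{jl}|^2}{\lambda_j+\lambda_l}+\sum_{j,l\in G}\frac{X_{jj}X_{ll}}{\lambda_j+\lambda_l}\ \ge\ \sum_{j,l\in G}\frac{|X_{jl}|^2}{\lambda_j+\lambda_l}.\tag{8}$$

The inequality holds because the discarded sum equals $\int_0^\infty\big(\sum_{j\in G}X_{jj}e^{-\lambda_jt}\big)^2dt$.

The chain favours dim vectors. The level deleted from $S_s$ has mean weight $\sum_{j\in S_s}\lambda_j^2/\lambda(S_s)\ge\lambda(S_s)/s$. By induction, the mean overlap satisfies

$$\mathbb E\,\lambda(S_s)/s\le\lambda(G)/m.\tag{9}$$

For one detector, let $G$ contain all $d$ levels. The sets of positive weight are $S_d,\dots,S_{d-r+1}$, and their sizes add up to $D=r(2d-r+1)/2$. The design selects one of these sets with probability $s/D$ and monitors $|v_{S_s}\rangle$. By Eqs. (3) and (8),

$$\mathcal I=\frac dD\,\mathbb E\sum_s\mathcal I_{S_s}\ \ge\ \frac{d}{r(2d-r+1)}\,\mathcal J\ \ge\ \frac{\mathcal J}{d+1}.\tag{10}$$

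This is Eq. (4) with $\alpha_d$ replaced by 1, for every state in every dimension. By Eq. (9), the mean number of counts is at most $N$.

There is no conflict with Refs. [2,4,6]. The source sends $dN$ photons on average, as it does when bases are scanned, and our projectors do not in general average to a multiple of the identity.

*Several detectors.—* Detectors operating together without attenuation must monitor orthogonal vectors. Multiplying the amplitudes in Eq. (5) by the $|S|$ discrete Fourier phase patterns gives an orthonormal basis of the span of $S$. Each of its vectors satisfies Eq. (6). A small set cannot occupy all the detectors, so we run two chains in opposite directions.

Let $d\ge3$, $m=\lceil d/2\rceil$ and $k_0=\lfloor d/2\rfloor+1$. Split the levels uniformly at random into groups of sizes $m$ and $k_0-1$, and generate chains $S_s$ and $S'_s$ in the two groups. Draw $s$ uniformly from $\{1,\dots,m\}$. The bases on $S_s$ and $S'_{k_0-s}$ together contain $k_0$ orthonormal vectors. We monitor a uniformly random subset of $\min\{k,k_0\}$ of them.

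As $s$ varies, every nonempty set of each chain occurs exactly once. Two given levels lie in the same group with probability $(m-1)/(2m-1)$, for either parity of $d$. Equation (8) therefore gives

$$\mathcal I\ \ge\ \frac{d}{\max\{k,k_0\}}\,\frac{m-1}{2m(2m-1)}\,\mathcal J\ \ge\ \frac1{\beta_{d,k}}\,\frac{\mathcal J}{d+1},\qquad\beta_{d,k}=\frac{\max\{d+2,\,2k\}}{d-1}.\tag{11}$$

For the second inequality, note that $d(m-1)/[m(2m-1)]$ equals $(d-1)/(d+1)$ for odd $d$, and equals the larger number $(d-2)/(d-1)$ for even $d\ge4$.

A random group satisfies $\mathbb E\lambda(G)/|G|=1/d$, so Eq. (9) again bounds the mean number of counts by $N$. The factor $\beta_{d,k}$ is $1+3/(d-1)$ for all $k\le d/2+1$.

*Accuracy limits.—* We now consider arbitrary designs, with operators $E_i$ of any rank. Let $\rho$ have full rank, and let $X_1,\dots,X_{d^2-1}$ be a $\mathcal J$-orthonormal basis of the traceless Hermitian matrices. We choose it to contain, for each $j<l$, the two directions

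$$\tfrac12\sqrt{\lambda_j+\lambda_l}\,\big(\omega|j\rangle\langle l|+\bar\omega|l\rangle\langle j|\big),\qquad\omega=1,i.$$

The Cramér–Rao value of $4N\bar I$ is $\mathrm{Tr}(\mathcal J\mathcal I^{-1})$, taken on traceless matrices. It is at least

$$c=\sum_a\frac1{\mathcal I(X_a)}.$$

Since $\mathrm{Tr}EX=\mathcal J\big(\tfrac12(\rho E+E\rho),X\big)$, Parseval's identity in the basis $\{\rho,X_a\}$ reads

$$(\mathrm{Tr}\rho E)^2+\sum_a(\mathrm{Tr}EX_a)^2=\mathrm{Tr}\rho E^2.\tag{12}$$

This is the identity behind the trace inequality of Ref. [2]. For $0\le E\le\mathbf 1$ we have $\mathrm{Tr}\rho E^2\le\|E\|\,\mathrm{Tr}\rho E$ and $\mathrm{Tr}\rho E\ge\lambda_{\min}\|E\|$. Thus $\sum_a(\mathrm{Tr}EX_a)^2/\mathrm{Tr}\rho E\le1-\lambda_{\min}$ for each detector. Summing over the detectors and using the Cauchy–Schwarz inequality, we obtain

$$\sum_a\mathcal I(X_a)\le d(1-\lambda_{\min}),\qquad c\ge\frac{(d^2-1)^2}{d(1-\lambda_{\min})}.\tag{13}$$

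At $\rho=\mathbf 1/d$ the last expression is $(d^2-1)(d+1)$. The constant $1/(d+1)$ in Eq. (10) therefore cannot be increased.

The two directions of a pair $j<l$ receive from an operator $E$ the contribution

$$\sum_{a\in\text{pair}}\frac{(\mathrm{Tr}EX_a)^2}{\mathrm{Tr}\rho E}=\frac{(\lambda_j+\lambda_l)|E_{jl}|^2}{\mathrm{Tr}\rho E}.\tag{14}$$

If $E$ projects onto a superposition of at most two levels, then at most one pair contributes, and it receives at most $\lambda_{\max}/(2\lambda_{\min})$. Every design made of such projectors consequently has

$$c\ge2d(d-1)^2\,\lambda_{\min}/\lambda_{\max}.\tag{15}$$

For nearly flat spectra this is $2-O(1/d)$ times the Gill–Massar value. Reassigning the exposure times of the HAQT projectors thus cannot remove the factor 2.

Finally, we show that the factor must grow when more than half of the outputs are monitored. Take $\lambda_j\propto d^{-j}$, so that $\lambda_j+\lambda_l\le(1+1/d)\lambda_j$ for $j<l$. Since $|E_{jl}|^2\le E_{jj}E_{ll}$, the sum of Eq. (14) over $j<l$ is at most $(1+1/d)E_{ll}$.

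For $l\ge2$, write the sum of $\mathcal I(X_a)$ over these $2(l-1)$ directions as $(d+1)b_l/k$. Then $b_l\le1$ because $\sum_iE_i\le\mathbf 1$, and $\sum_lb_l\le k$ by Eq. (13). The Cauchy–Schwarz inequality gives

$$c\ge\frac{4k}{d+1}\sum_{l=2}^d\frac{(l-1)^2}{b_l}.$$

For $y,u\ge0$ and $0<b\le1$,

$$\frac{y^2}b=2uy-u^2b+\frac{(y-ub)^2}b\ \ge\ 2uy-u^2b+(y-u)_+^2 .$$

We take $y=l-1$ and $u=d^2/(2k)$, sum over $l$, and bound the last sum from below by an integral. For $x=k/d\ge1/2$ the result is

$$c\ge\frac{4k}{d+1}\left[\frac{d^3(d-2)}{4k}+\frac{(d-1-u)_+^3}{3}\right]\ge d^3\left[1+\frac{(2x-1)^3}{6x^2}-O(1/d)\right],\tag{16}$$

with an absolute implied constant.

The same state limits the matrix inequality. If $\mathcal I\ge\mathcal J/[\alpha(d+1)]$, then $b_d\le1$ forces $\alpha\ge2k(d-1)/(d+1)^2$. Combining this with Eqs. (11) and (13), the smallest constant that can replace $\alpha_d$ in Eq. (4) for all full-rank states is

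$$\alpha=\max\{1,\,2k/d\}+O(1/d).\tag{17}$$

Since $N$ is proportional to $k$, the multiple of $\mathcal J$ that can be guaranteed per unit time stops growing, to leading order, at $d/2$ detectors.

*Results.—* The designs above depend on $\rho$. As in Refs. [1,2,14], we replace it by a preliminary estimate. The next two theorems concern the actual mean infidelity and assume no unbiasedness. They are proved in the Supplemental Material.

A *protocol* divides a time of at most $T$ into any finite number of slots and then outputs a state. The setting and the length of each slot may depend on earlier counts and on a random seed. Limits in $N$ are taken with $d$, $k$ and $\kappa$ fixed.

**Theorem 1.** *In the Poisson model, let either $k=1$ and $d\ge2$, or $2\le k\le d$ and $d\ge3$. There is a two-stage protocol, using no knowledge of $\rho$ or $\kappa$, with the following property. For every $\lambda_*>0$ there is $\varepsilon_N=O(N^{-1/5})$ such that, for all states whose nonzero eigenvalues are at least $\lambda_*$, the mean number of counts is at most $(1+\varepsilon_N)N$ and*

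$$\bar I(\rho)\le(1+\varepsilon_N)\frac{r(2d-r+1)\,n_r}{4dN}\le(1+\varepsilon_N)\,\bar I_{\rm GM}\qquad(k=1,\ r=\mathrm{rank}\,\rho),\tag{18}$$

$$\bar I(\rho)\le(1+\varepsilon_N)\,\beta_{d,k}\,\bar I_{\rm GM}\qquad(k\ge2).\tag{19}$$

Equation (18) also meets the smaller Gill–Massar value $n_r^2/[4(d-1)N]$ for states of known rank $r$, because $d\,n_r-(d-1)r(2d-r+1)=(r-1)(d-r)\ge0$.

**Theorem 2.** *In the Poisson model with $1\le k\le d$, consider any family of protocols, even one that knows $\kappa$. For every full-rank state $\rho_*$ and every neighbourhood $U$ of it,*

$$\liminf_{N\to\infty}\ \sup_{\rho\in U}\frac{\bar I(\rho)}{\bar I_{\rm GM}}\ \ge\ \frac{1-1/d}{1-\lambda_{\min}(\rho_*)}.\tag{20}$$

*If $k\ge d/2$ and the eigenvalues of $\rho_*$ are proportional to $d^{-j}$, the left side is also at least $1+\frac16(2k/d-1)^3-C/d$, where $C$ is an absolute constant.*

To combine the two theorems, define the optimal worst-case asymptotic factor

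$$R_{d,k}=\lim_{\lambda_*\to0}\ \limsup_{N\to\infty}\ \inf_{\rm protocols}\ \sup_{\rho\ge\lambda_*\mathbf 1}\frac{\bar I(\rho)}{\bar I_{\rm GM}}.$$

Equation (20) at $\rho_*=\mathbf 1/d$ gives $R_{d,k}\ge1$. Together with Eq. (18), this yields

$$R_{d,1}=1\qquad\text{for every }d\ge2.\tag{21}$$

For $d\to\infty$ with $k/d\to x$, Eq. (19) and the second part of Theorem 2 yield

$$R_{d,k}\to1\quad\Longleftrightarrow\quad x\le\tfrac12.\tag{22}$$

As an example, take full-rank states with $d=10$ and one detector. The asymptotic guarantee of HAQT is $470.25/N$, and its off-diagonal parameters alone contribute $427.5/N$ to its Cramér–Rao value. Our protocol guarantees $272.25/N$ in the same time. No protocol gets below $245/N$ throughout any neighbourhood.

*Conclusions.—* On an ideal single-detector apparatus, the factor $\alpha_d$ of HAQT can be lowered asymptotically to 1 and, in the worst case, no further. In high dimension the same accuracy remains available, up to a factor $1+O(1/d)$, with as many as $d/2$ detectors. The Supplemental Material adds two results on the Fisher information at full-rank states. First, $O(d^2/\epsilon^2)$ single-detector settings retain a fraction $1-\epsilon$ of it. Second, the same vectors give nearly optimal yes/no tests when every copy is charged.

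Theorem 1 covers every fixed state, but it is not uniform over states with a nonzero eigenvalue that vanishes as $N$ grows. We have not treated dark counts or setting-dependent efficiency, and we have not optimized the lower bound for $k>d/2$.

---

## Supplemental Material

### A. Proof of Theorem 1

*The protocol.* Put $T_0=T^{4/5}$, $T_1=T-T_0$ and $\delta=T^{-3/10}$.

In the first stage, one detector divides the time $T_0$ equally among $d^2$ fixed rank-one projectors that span the Hermitian matrices. Linear inversion gives an unbiased estimate $\Theta$ of $\kappa\rho$. Set to zero every eigenvalue of $\Theta$ that is at most $\delta$, and write the result as $\kappa_0\sigma$ with $\sigma$ a state. If the result is zero, take $\kappa_0=1$ and $\sigma=\mathbf 1/d$.

In the second stage, run the finite design of Eq. (10) or Eq. (11) for $\sigma$ during the time $T_1$. From now on, $\mathcal I$ and $\mathcal J$ are evaluated at $\sigma$. They satisfy $\mathcal I\ge\gamma\mathcal J$ on $V_\sigma$, where $\gamma=d/[r(2d-r+1)]$ if $k=1$ and $\sigma$ has rank $r$, and $\gamma=1/[\beta_{d,k}(d+1)]$ if $k\ge2$.

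Let $v_i$ be the monitored vectors with $p_i=\langle v_i|\sigma|v_i\rangle>0$, and let $\nu_i$ be their counts. Let $w_i$ be $d/k$ times the fraction of the stage during which $v_i$ is monitored. Then

$$\sum_iw_i\le d,\qquad\mathcal I(Y)=\sum_i\frac{w_i}{p_i}\langle v_i|Y|v_i\rangle^2.$$

Put $y_i=d\nu_i/(k\kappa_0T_1w_i)$ and compute

$$\hat Y=\operatorname*{argmin}_{Y\in V_\sigma}\sum_i\frac{w_i}{p_i}\big(y_i-\langle v_i|Y|v_i\rangle\big)^2,\qquad\tilde X=\hat Y-\sigma\,\mathrm{Tr}\hat Y.$$

The minimizer is unique because $\mathcal I>0$ on $V_\sigma$. The map $\hat Y\mapsto\tilde X$ is the $\mathcal J$-orthogonal projection onto the traceless subspace.

Choose a Hermitian $\tilde L$ with $\tilde X=\frac12(\tilde L\sigma+\sigma\tilde L)$, and output

$$\tilde\rho\propto(\mathbf 1+\tilde L/2)\,\sigma\,(\mathbf 1+\tilde L/2).$$

The right side has trace $1+\mathcal J(\tilde X)/4$, so it can always be normalized.

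*First stage.* Implied constants below depend only on $d$, $k$, $\kappa$ and $\lambda_*$. Bernstein's inequality for Poisson variables gives $\|\Theta-\kappa\rho\|\le\delta$ except with probability $O(e^{-c_0T^{1/5}})$, for some $c_0>0$. Since $I\le1$, the exceptional event contributes negligibly, and we condition on an outcome outside it.

For large $T$, Weyl's inequality shows that $\sigma$ has the same rank $r$ as $\rho$. Moreover,

$$\sigma=\rho+O(\delta),\qquad g:=\kappa/\kappa_0=1+O(\delta).$$

The nonzero eigenvalues of $\sigma$ are at least $\lambda_*/2$. Since the $v_i$ are flat superpositions, $p_i\ge\lambda_*/(2d)$.

*Reduction to a quadratic loss.* Let $P$ project onto the support of $\sigma$. Put $Q=\mathbf 1-P$, $A=P\rho P$ and $B=Q\rho P$. With inverses taken on the support, define

$$W=\sigma^{-1/2}(\sigma^{1/2}A\sigma^{1/2})^{1/2}\sigma^{-1/2},\qquad M=W+BA^{-1}W+WA^{-1}B^\dagger+Q.$$

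Then $W\sigma W=A$, and $M$ is Hermitian with $M=\mathbf 1+O(\delta)$. Since $\rho$ and $A$ have equal rank, $Q\rho Q=BA^{-1}B^\dagger$. It follows that $M\sigma M=\rho$.

Write $M=\mathbf 1+L/2$ and $X=\frac12(L\sigma+\sigma L)\in V_\sigma$. Then

$$\rho=\sigma+X+Z,\qquad X=O(\delta),\qquad Z=\tfrac14L\sigma L=O(\delta^2).\tag{S1}$$

The matrices $M\sqrt\sigma$ and $(\mathbf 1+\tilde L/2)\sqrt\sigma$ purify $\rho$ and a multiple of $\tilde\rho$, respectively. By Uhlmann's theorem [15], the infidelity is at most the squared Hilbert–Schmidt distance from the first matrix to the complex line through the second. Hence

$$I(\rho,\tilde\rho)\le\tfrac14\mathrm{Tr}\,\sigma(\tilde L-L)^2=\tfrac14\mathcal J(\tilde X-X).\tag{S2}$$

*Bias.* Put $N_1=k\kappa T_1/d$. The $y_i$ are independent, with

$$\mathbb Ey_i=g\langle v_i|\rho|v_i\rangle,\qquad\mathrm{Var}\,y_i=\frac{g^2\langle v_i|\rho|v_i\rangle}{N_1w_i}\le(1+O(\delta))\frac{p_i}{N_1w_i}.\tag{S3}$$

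The least-squares fit is linear, reproduces elements of $V_\sigma$, and does not increase the weighted norm. By Eq. (S1), $\mathbb E\hat Y=g(\sigma+X)+Z'$, where

$$\gamma\mathcal J(Z')\le\mathcal I(Z')\le g^2\sum_i\frac{w_i}{p_i}\langle v_i|Z|v_i\rangle^2=O(\delta^4).$$

Both $\mathrm{Tr}X=-\mathrm{Tr}Z$ and $(g-1)X$ are $O(\delta^2)$. Therefore $\mathcal J(\mathbb E\tilde X-X)=O(\delta^4)$.

*Variance.* If the variances in Eq. (S3) were exactly $p_i/(N_1w_i)$, the covariance of $\hat Y$ would be $\mathcal I^{-1}/N_1$. The covariance is monotone in these variances, so

$$\mathrm{Cov}\,\hat Y\le\frac{1+O(\delta)}{\gamma N_1}\,\mathcal J^{-1}.$$

Projecting onto the traceless subspace, of dimension $n_r$, and using Eq. (S2), we obtain

$$\mathbb E\,I(\rho,\tilde\rho)\le(1+O(\delta))\frac{n_r}{4\gamma N_1}+O(\delta^4)=\big(1+O(N^{-1/5})\big)\frac{n_r}{4\gamma N}.$$

Since $n_r\le d^2-1$ and $r(2d-r+1)\le d(d+1)$, this proves Eqs. (18) and (19).

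*Counts.* The first stage registers $O(T_0)$ counts on average. The second would register at most $N_1$ on the state $\sigma$, so it registers at most $(1+O(\delta))N_1$ on $\rho$. On the exceptional event its conditional mean is at most $dN$. This completes the proof. ∎

### B. Proof of Theorem 2

Suppose that every design has $c\ge c_*$ at $\rho_*$. We show that

$$\liminf_{N\to\infty}\ 4N\sup_{\rho\in U}\bar I(\rho)\ge c_*.\tag{S4}$$

The theorem then follows from Eqs. (13) and (16). As in Ref. [2], the tool is the van Trees inequality.

Put $\rho_\theta=\rho_*+\sum_a\theta_aX_a$. Choose a smooth prior with finite Fisher information, supported in a ball $|\theta|\le\epsilon$ whose states lie in $U$. For small $\epsilon$ and $|\theta|,|\theta'|\le3\epsilon$, the expansion of the fidelity at full-rank states [16] gives

$$4I(\rho_\theta,\rho_{\theta'})=(1+O(\epsilon))|\theta-\theta'|^2.$$

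Given any estimate $\tilde\rho=\rho_{\tilde\theta}$, let $\hat\theta$ be the point of the $\epsilon$-ball nearest to $\tilde\theta$. Then $|\hat\theta-\theta|\le\min\{|\tilde\theta-\theta|,2\epsilon\}$. The infidelity is convex in its second argument [15], so it is nondecreasing along the segment from $\rho_\theta$ to $\tilde\rho$. Evaluating it at distance $|\hat\theta-\theta|$ along that segment gives

$$4I(\rho_\theta,\tilde\rho)\ge(1-O(\epsilon))|\hat\theta-\theta|^2.\tag{S5}$$

Given the seed, the likelihood of the record is a finite product of Poisson probabilities. Each mean is affine in $\theta$, and is either identically zero or positive on the ball. The van Trees inequality [17] therefore applies to each coordinate:

$$\mathbb E(\hat\theta_a-\theta_a)^2\ge\frac1{F_a+C_\epsilon}.\tag{S6}$$

Here $F_a$ is the prior average of the Fisher information of the record about $\theta_a$, and $C_\epsilon$ bounds the Fisher information of the prior.

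The score of each slot has mean zero given the past, so the informations of the slots add:

$$F_a=\mathbb E\sum_{\rm slots}\kappa t\sum_i\frac{(\mathrm{Tr}E_iX_a)^2}{\mathrm{Tr}E_i\rho_\theta}.$$

The law of the setting in use at a uniformly random time in $[0,T]$, averaged over the prior and the record, is a design. Idle time counts as the setting with all $E_i=0$. Let $\mathcal I^{(N)}$ be the form (3) of this design at $\rho_*$. Since $\rho_\theta\ge(1-O(\epsilon))\rho_*$, we have $F_a\le(1+O(\epsilon))N\mathcal I^{(N)}(X_a)$. Equations (S5) and (S6) now give

$$4N\sup_U\bar I\ \ge\ (1-O(\epsilon))\sum_a\frac1{\mathcal I^{(N)}(X_a)+C_\epsilon/N}.$$

The numbers $\mathcal I^{(N)}(X_a)$ are bounded by Eq. (13). Along any subsequence on which they converge, the sum has the same limit as $\sum_a1/\mathcal I^{(N)}(X_a)$. That limit, possibly infinite, is at least $c_*$. Letting $\epsilon\to0$ proves Eq. (S4). ∎

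### C. Fewer settings and yes/no tests

In this section $\rho$ has full rank, and we start from the single-detector design of Eq. (10).

*Fewer settings.* The design contains exponentially many vectors, but most can be dropped. Batson, Spielman and Srivastava [18] proved that, for any vectors $a_i\in\mathbb R^n$ and $0<\epsilon<1$, there are weights $h_i\ge0$, only $O(n/\epsilon^2)$ of them nonzero, such that

$$(1-\epsilon)\sum_ia_ia_i^T\le\sum_ih_ia_ia_i^T\le\sum_ia_ia_i^T.$$

Apply this with $n=d^2$ to the rank-one terms of $\mathcal I$, and multiply the exposure times by $h_i$. The new form satisfies $(1-\epsilon)\mathcal I\le\mathcal I'\le\mathcal I$.

By Eq. (12) with $E^2=E$, the time used is $(T/d)[\mathcal I'(\rho)+\sum_a\mathcal I'(X_a)]$. The mean number of counts is $N\mathcal I'(\rho)$. Neither has increased. Thus $O(d^2/\epsilon^2)$ projectors suffice for $\mathcal I'\ge(1-\epsilon)\mathcal J/(d+1)$.

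*Yes/no tests.* Suppose instead that each copy is measured with a two-outcome measurement $\{E,\mathbf 1-E\}$, and that every copy is charged. With $p=\mathrm{Tr}\rho E$, the Fisher information per copy in a traceless direction $X$ is $(\mathrm{Tr}EX)^2/[p(1-p)]$. By Eq. (12), its sum over the $X_a$ is at most 1. The information $\mathcal F$ of any mixture of such tests therefore obeys

$$\mathrm{Tr}(\mathcal J\mathcal F^{-1})\ge(d^2-1)^2.$$

Now use the projectors of our design, with their probabilities multiplied by $(1-p)/(1-\mathbb Ep)$. Here $D=d(d+1)/2$ and $\mathbb Ep=D^{-1}\mathbb E\sum_s\lambda(S_s)\ge1/D$. Equation (8) gives $\mathcal F\ge\mathcal J/[2(D-1)]$, so

$$\mathrm{Tr}(\mathcal J\mathcal F^{-1})\le\frac{d+2}{d+1}\,(d^2-1)^2 .$$

At every full-rank state, these rank-one tests are thus within a factor $1+1/(d+1)$ of the best Cramér–Rao value attainable with arbitrary two-outcome measurements.
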